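# On the Comparison of Clustering Risks in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that two distributions on the unit ball of a Hilbert space give the same clustering risk, up to $\varepsilon$, to every pair of centers. We ask how far apart their risks can be for $k$ centers. We prove that the difference is at most $13\sqrt{\log k/\log(1/\varepsilon)}$ in any dimension, so that accuracy $k^{-A}$ for two centers gives accuracy $O(A^{-1/2})$ for $k$ centers. Our main result is that this order is exact for $1\le A\lesssim\log k/\log\log k$, even if the distributions agree up to $k^{-A}$ on all sets of $k^{0.99}$ centers. The extremal distributions are built from polynomials over a finite field. In the corresponding range, we also find the exact order to which the Wasserstein distance between random projections of two distributions controls their clustering risks.

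*Index Terms* — Clustering, k-means, Hilbert space, Random projections, Wasserstein distance, Approximate degree.

## 1 Introduction

A clustering algorithm is seldom run on the distribution of interest. It is run on a substitute, such as a sample, a weighted summary or a synthetic data set. The number of clusters is often chosen afterwards, so one would like to know whether a substitute that is faithful for a few clusters remains faithful for many.

Let $\mathcal H$ be a separable Hilbert space, $\mathcal F$ its closed unit ball, and $\mathcal P$ the set of probability distributions on $\mathcal F$. The clustering risk of $\mathbf c=(c_1,\dots,c_k)$ under $\mu$ is
$$W(\mathbf c,\mu)=\int\min_{i\le k}\|x-c_i\|^2\,d\mu(x).$$
We measure the quality of a substitute $\nu$ by the uniform deviation
$$\Delta_k(\mu,\nu)=\sup_{\mathbf c\in\mathcal F^k}|W(\mathbf c,\mu)-W(\mathbf c,\nu)|,$$
which is nondecreasing in $k$.

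When $\nu$ is the empirical measure of $n$ independent observations, Biau, Devroye, and Lugosi [1] bound the expected deviation by $Ck/\sqrt n$ in any dimension. The dependence on $k$ of the resulting risk bound has since been improved (Fefferman, Mitter, and Narayanan [5]; see also [10]). The argument of [1] is an induction on Rademacher averages that starts from one and two centers, and it needs $\nu$ to be a random sample. We ask whether the induction has a deterministic counterpart: *does $\Delta_2$ control $\Delta_k$ for every pair of distributions, and at what price?*

The closest earlier work is qualitative. Liu and Pagès [6] prove that the risks of pairs of centers determine a distribution on $\mathcal H$ and characterize Wasserstein convergence. A rate can be extracted from the quantitative Cramér–Wold theorem of Bobkov and Götze [2], namely
$$\Delta_k\le C\,\Delta_2^{1/(2k+4)}\tag{1}$$
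(see Section 4.1). This bound is informative only when $\Delta_2$ is exponentially small in $k$.

In Section 2 we show that polynomial accuracy is enough, and we find the order of the exponent. To guarantee $\Delta_k\le\eta$, for a fixed small $\eta$ and large $k$, the required accuracy on $\Delta_2$ is $k^{-\Theta(1/\eta^2)}$. The answer is unchanged if two centers are replaced by $k^{0.99}$. In Section 3 we treat the same question for the random projections of [1]. All proofs are in Section 4.

Logarithms are natural. The upper bounds hold in every $\mathcal H$, and in the lower bounds $\mathcal H$ is infinite-dimensional.

## 2 From two centers to many

We begin with a dimension-free comparison.

**Theorem 2.1** *Let $k\ge2$ and $\varepsilon\in(0,1)$. If $\mu,\nu\in\mathcal P$ satisfy $\Delta_2(\mu,\nu)\le\varepsilon$, then*
$$\Delta_k(\mu,\nu)\le13\sqrt{\frac{\log k}{\log(1/\varepsilon)}}.$$

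It follows that $k$ centers that are optimal for $\nu$ have excess risk at most $26\sqrt{\log k/\log(1/\varepsilon)}$ under $\mu$, however $\nu$ was produced.

The proof smooths the loss with Gaussian noise and applies a second moment identity familiar from the study of Gaussian mixtures (see Wu and Yang [15]). Chandrasekaran et al. [4] use a related smoothing to learn intersections of half-spaces.

The bound decreases slowly with $\varepsilon$, and one might expect to improve it by testing more than two centers. Define
$$\Phi_{j,k}(\varepsilon)=\sup\{\Delta_k(\mu,\nu):\ \mu,\nu\in\mathcal P,\ \Delta_j(\mu,\nu)\le\varepsilon\}.$$
Our main result shows that only a constant factor can be gained.

**Theorem 2.2** *For every $\theta\in(0,1)$ there is $\beta>0$ such that, whenever $k\ge3$, $2\le j\le k^{1-\theta}$ and $1\le A\le\beta\log k/\log\log k$,*
$$\frac{\theta}{100\sqrt A}\le\Phi_{j,k}(k^{-A})\le\frac{13}{\sqrt A}.$$

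In particular, for $2\le j\le k^{1-\theta}$, accuracy $\varepsilon_k$ on $j$ centers forces $\Delta_k\to0$ as $k\to\infty$ if and only if $\varepsilon_k$ tends to zero faster than every power of $1/k$.

**Remark.** (THE CONSTRUCTION.) Each data point carries $n$ symbols, and random tables convert the symbols into $n$ bits. With $k$ centers one can store the tables and compute the OR of the bits, while $j$ centers have too few parameters to do so. There are two laws on the bits that OR distinguishes but whose moments agree up to degree about $\sqrt n$. This leads to $A$ of order $\sqrt n$.

If the symbols occupy separate coordinates, each is read with margin $n^{-1/2}$, and the lower bound is only of order $1/A$. We instead let the symbols be the restrictions of one bivariate polynomial to $n$ lines of a finite plane. They are then read with margin of order $n^{-1/4}$, and any $\sqrt n$ of them still have almost full entropy.

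For larger $A$, the exponent $1/2$ remains the best possible.

**Theorem 2.3** *For every $\delta>0$ there is $\beta>0$ such that, whenever $2\le j\le k^\beta$ and $1\le A\le k^\beta$,*
$$\Phi_{j,k}(k^{-A})\ge\beta A^{-1/2-\delta}.$$

**Remark.** (SCOPE.) By (1), some polynomial restriction on $A$ is necessary in Theorem 2.3. We do not know whether its factor $A^{-\delta}$ can be removed. Also, our lower bounds concern the uniform deviation, and they do not determine the worst excess risk of centers that are optimal for $\nu$.

## 3 Random projections

Let $\gamma$ denote the $L_2$ Wasserstein distance. The consistency proof in [1] rests on the inequality
$$|W(\mathbf c,\mu)^{1/2}-W(\mathbf c,\nu)^{1/2}|\le\gamma(\mu,\nu),\tag{2}$$
valid for all centers and all distributions with finite second moments. We now ask what remains of (2) when the distance is measured after a random projection.

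Fix an orthonormal basis $(e_\alpha)$ and independent standard normal variables $G_{i\alpha}$. As in [1], set
$$G_i(x)=\sum_\alpha G_{i\alpha}\langle x,e_\alpha\rangle,\qquad \bar x=s^{-1/2}(G_1(x),\dots,G_s(x))\in\mathbb R^s.$$
By Fubini's theorem, almost surely the series converge for $(\mu+\nu)$-almost every $x$. Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under the same projection, and put
$$\gamma_s(\mu,\nu)=\big(\mathbb E\,\gamma^2(\bar\mu,\bar\nu)\big)^{1/2}.$$

**Theorem 3.1** *Let $k\ge2$, $s\ge1$ and $\varepsilon\in(0,1)$. If $\mu,\nu\in\mathcal P$ satisfy $\gamma_s(\mu,\nu)\le\varepsilon$, then, for a universal constant $C$,*
$$\Delta_k(\mu,\nu)\le4\varepsilon+C\sqrt{\frac{\log k}{s+\log(1/\varepsilon)}}.$$

The dependence on $s$ is the usual Johnson–Lindenstrauss effect. Makarychev, Makarychev, and Razenshteyn [7] show that $O(\eta^{-2}\log(k/\eta))$ dimensions even preserve the cost of every partition within a factor $1\pm\eta$. The term $\log(1/\varepsilon)$ says that one dimension suffices for comparing risks, provided the precision is $k^{-C/\eta^2}$. The next result shows that no combination of dimension and precision does better than these two extremes.

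**Theorem 3.2** *There is a universal $\beta>0$ such that, whenever $k\ge3$, $1\le A\le\beta\log k/\log\log k$ and $1\le s\le A\log k$, some $\mu,\nu\in\mathcal P$ satisfy*
$$\gamma_s(\mu,\nu)\le k^{-A}\quad\text{and}\quad\Delta_k(\mu,\nu)\ge\beta/\sqrt A.$$

Take $A=(s+\log(1/\varepsilon))/\log k$, and note that point masses at $0$ and at a vector of norm $\varepsilon$ have $\gamma_s=\varepsilon$ and $\Delta_1\ge2\varepsilon$. Theorem 3.1 is therefore sharp up to a universal constant throughout the range
$$\log k\le s+\log(1/\varepsilon)\le\beta\,\frac{\log^2k}{\log\log k}.$$

## 4 Proofs

We write $\sigma=\mu-\nu$. This signed measure has mass zero and total variation $\|\sigma\|\le2$.

### 4.1 Proof of Theorem 2.1

**Lemma 4.1** *For every unit vector $u$ and every $\varphi\in C^2[-1,1]$,*
$$\Big|\int\varphi(\langle x,u\rangle)\,d\sigma(x)\Big|\le\sqrt{\Delta_2}\,\Big(2|\varphi'(0)|+\int_{-1}^1|\varphi''|\Big).$$

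**Proof of Lemma 4.1.** For $b\in[0,1)$, let $I=\int(\langle x,u\rangle-b)_+\,d\sigma$. With $c_1=(2b-1)u$ and $c_2=u$,
$$\|x-c_1\|^2-\min_{i=1,2}\|x-c_i\|^2=4(1-b)(\langle x,u\rangle-b)_+.$$
Hence $|I|\le\Delta_2/(2(1-b))$. Also $|I|\le1-b$, because the integrand lies in $[0,1-b]$. Multiplying these bounds gives $|I|\le\sqrt{\Delta_2}$, and the same holds with $-u$ in place of $u$. The lemma follows from Taylor's formula
$$\varphi(t)=\varphi(0)+\varphi'(0)\big(t_+-(-t)_+\big)+\int_0^1\big[\varphi''(b)(t-b)_++\varphi''(-b)(-t-b)_+\big]\,db.\qquad\blacksquare$$

We can now justify (1). Mollifying a Lipschitz function at scale $\Delta_2^{1/4}$ and applying Lemma 4.1 shows that the $L_1$ Wasserstein distances between one-dimensional marginals are at most $C\Delta_2^{1/4}$. On the unit ball of $\mathbb R^d$, [2, (1.6)] bounds the $L_1$ Wasserstein distance by $18$ times the $2/(d+2)$-th power of the largest marginal distance. Apply this in the span of the centers, and handle the term $\|x\|^2$ of the loss by $|\int\|x\|^2d\sigma|\le\Delta_1$.

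**Lemma 4.2** *For $\lambda>0$, let $M_\lambda=\sup_{y\in\mathcal F}|\int e^{\lambda\langle x,y\rangle}d\sigma(x)|$. Then*
$$\Delta_k\le\Big|\int\|x\|^2d\sigma\Big|+\sqrt{\frac{8\log k}{\lambda}}+\sqrt{\frac{8M_\lambda}{\lambda}}.$$

**Proof of Lemma 4.2.** The loss of $\mathbf c\in\mathcal F^k$ equals $\|x\|^2-F(x)$, where
$$F(x)=\max_{i\le k}\big(2\langle x,c_i\rangle-\|c_i\|^2\big)$$
is convex and $2$-Lipschitz. Let $\Pi$ be the orthogonal projection onto the span of the centers, and let $g$ be a standard Gaussian vector in that span. Put $F_\lambda(x)=\mathbb EF(x+g/\sqrt\lambda)$. Jensen's inequality and $\mathbb E\max_i\langle g,c_i\rangle\le\sqrt{2\log k}$ give
$$0\le F_\lambda-F\le\sqrt{8\log k/\lambda}.$$
The same upper bound thus holds for $|\int(F_\lambda-F)\,d\sigma|$.

By a Gaussian change of measure, $\int F_\lambda\,d\sigma=\mathbb E[F(g/\sqrt\lambda)R]$, where
$$R=\int\exp\big(\sqrt\lambda\langle g,x\rangle-\lambda\|\Pi x\|^2/2\big)\,d\sigma(x).$$
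We have $\mathbb ER=0$ and
$$\mathbb ER^2=\iint e^{\lambda\langle\Pi x,\Pi y\rangle}\,d\sigma(x)\,d\sigma(y),\tag{3}$$
so $\mathbb ER^2\le2M_\lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}F(g/\sqrt\lambda)\le4/\lambda$. By Cauchy–Schwarz, $|\int F_\lambda\,d\sigma|\le\sqrt{8M_\lambda/\lambda}$. $\blacksquare$

By Lemma 4.1, $M_\lambda\le(2\lambda+\lambda e^\lambda)\sqrt\varepsilon\le e^{2\lambda}\sqrt\varepsilon$. Set $L=\log(1/\varepsilon)$ and $\lambda=L/4$, so that $M_\lambda\le1$. Lemma 4.2 yields
$$\Delta_k\le\varepsilon+\sqrt{32/L}\,\big(\sqrt{\log k}+1\big).$$
Since $\varepsilon\le(2eL)^{-1/2}$ and $k\ge2$, this is at most $13\sqrt{\log k/L}$. $\blacksquare$

### 4.2 Proof of Theorem 2.2

The upper bound is Theorem 2.1. For the lower bound we need some terminology.

The *approximate degree* of $f:\{-1,1\}^n\to\{0,1\}$ is the least degree of a real polynomial that is uniformly within $1/3$ of $f$. If it is at least $D$, linear programming duality provides $\psi:\{-1,1\}^n\to\mathbb R$ with
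$$\mathrm E|\psi|=1,\qquad \mathrm E[\psi f]\ge1/3,\qquad\widehat\psi(S)=0\ \text{ for }|S|<D.\tag{4}$$
Here $\mathrm E$ is the uniform average on the cube and $\widehat\psi(S)=\mathrm E[\psi(b)\prod_{i\in S}b_i]$. A *DNF of width $w$* is a disjunction of terms, each a conjunction of at most $w$ conditions $b_i=\pm1$.

Composing such a $\psi$ with an inner function is an idea from communication complexity, due to Sherstov [12] and Shi and Zhu [14]. Its interpretation as a pair of indistinguishable distributions is developed by Bogdanov et al. [3]. The following version allows the inputs of the inner functions to be dependent, which is essential here.

**Lemma 4.3** *Let $\pi$ be the uniform distribution on a finite set $\Omega$, and let $a_1,\dots,a_n$ map $\Omega$ to alphabets of size $Q$. Let $x(\omega)$ and $u_{i,a}$ be unit vectors of $\mathbb R^N\subset\mathcal H$. Suppose that, for some $\eta\in(0,1]$, $\kappa\ge3$ and integer $m$:*

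*(i) $\langle x(\omega),u_{i,a}\rangle$ equals $\eta$ if $a=a_i(\omega)$, and is at most $\eta/2$ otherwise;*

*(ii) if $|S|\le m$, every value of $(a_i)_{i\in S}$ has probability at most $\kappa^{-|S|}$.*

*Let $f$ be a DNF on $n$ bits with $T$ terms, width $w$, and approximate degree at least $D$, where $1\le D\le m$. Assume that*
$$\zeta:=n\,2^{n/m}\sqrt{\frac{5jND\log\kappa}{\kappa}}\le\frac1{600}.$$
*Then there are distributions $\mu,\nu$ on $x(\Omega)$ such that*
$$\Delta_j(\mu,\nu)\le208\,\zeta^D\quad\text{and}\quad\Delta_k(\mu,\nu)\ge\frac{\eta}{8w}\ \text{ for all }k>TQ^w.$$
*The second inequality is witnessed by centers in $\mathbb R^{N+1}$.*

**Proof of Lemma 4.3.**

*A net.* For $x\in\mathbb R^N$, the distance $\|x-c\|$ depends on $c$ only through its projection onto $\mathbb R^N$ and the norm of the remainder. So it suffices to consider centers in the unit ball of $\mathbb R^{N+1}$. Take a $\kappa^{-D}$-net of this ball with at most $(3\kappa^D)^{N+1}$ points. Let $\mathcal G$ consist of the constant $1$ and all functions
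$$\omega\mapsto\tfrac14\min_{l\le j}\|x(\omega)-c_l\|^2$$
with centers in the net. These take values in $[0,1]$, and $\log|\mathcal G|\le t:=5jND\log\kappa$.

*Random tables.* Draw independent uniform signs $h_i(a)$, and put $b_i(\omega)=h_i(a_i(\omega))$. For $S\ne\emptyset$ and $F\in\mathcal G$, let
$$Y_{S,F}=\int F\prod_{i\in S}b_i\,d\pi.$$
Choose $S'\subset S$ of size $\ell=\min(|S|,m)$ and condition on the tables $h_i$, $i\notin S'$. Then
$$Y_{S,F}=\sum_\alpha y_\alpha\prod_{i\in S'}h_i(\alpha_i),\qquad|y_\alpha|\le\pi\{(a_i)_{i\in S'}=\alpha\}.$$
This is a polynomial of degree $\ell$ in independent signs, and (ii) gives $\sum_\alpha y_\alpha^2\le\kappa^{-\ell}$. Bonami's inequality $\|Y\|_t\le(t-1)^{\ell/2}\|Y\|_2$ for such polynomials [9, Chapter 9] shows that $\|Y_{S,F}\|_t\le\rho^\ell$, where $\rho=\sqrt{t/\kappa}$. Consequently,
$$\mathbb E\max_{F\in\mathcal G}|Y_{S,F}|\le|\mathcal G|^{1/t}\rho^\ell\le e\rho^\ell.$$
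Set $U_l=\sum_{|S|\ge l}\max_F|Y_{S,F}|$. Since $\zeta=n2^{n/m}\rho$, for $1\le l\le m$ we have
$$\mathbb EU_l\le e\Big(\sum_{\ell=l}^m(n\rho)^\ell+2^n\rho^m\Big)\le3e\,\zeta^l.$$
By Markov's inequality, we may fix tables for which $U_1\le25\zeta$ and $U_D\le25\zeta^D$.

*The distributions.* With $\psi$ as in (4), let $\tau_0$ be the signed measure with density $\psi(b(\omega))$ with respect to $\pi$. The Fourier coefficients of $\psi$, $|\psi|$ and $\psi f$ are all bounded by $1$ in absolute value. Expanding these three functions gives
$$\max_{F\in\mathcal G}\Big|\int F\,d\tau_0\Big|\le U_D,\qquad\|\tau_0\|\le1+U_1,\qquad\int f(b)\,d\tau_0\ge\frac13-U_1.$$
In particular $|\tau_0(\Omega)|\le U_D$. The measure $\tau=\tau_0-\tau_0(\Omega)\pi$ has mass zero and satisfies
$$\max_{F\in\mathcal G}\Big|\int F\,d\tau\Big|\le50\zeta^D,\qquad\|\tau\|\le2,\qquad\int f(b)\,d\tau\ge\frac13-50\zeta\ge\frac14.$$
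Thus $\tau$ is the difference of the two probability measures $\tau_\pm+(1-\|\tau\|/2)\pi$. Let $\mu,\nu$ be their images under $x$. Moving each center to the net changes the loss by at most $4\kappa^{-D}\le4\zeta^D$. Hence $\Delta_j\le200\zeta^D+8\zeta^D$.

*The $k$ centers.* By repeating conditions, write each term of $f$ as $b_{i_1}=\xi_1,\dots,b_{i_w}=\xi_w$. For each term, and each choice of symbols $\alpha_l$ with $h_{i_l}(\alpha_l)=\xi_l$, form
$$v=\frac1w\sum_{l=1}^wu_{i_l,\alpha_l}.$$
There are at most $TQ^w$ such vectors, all in $\mathcal F$. Put $\eta'=\eta(1-1/(2w))$. By (i), the largest $\langle x(\omega),v\rangle$ equals $\eta$ if $f(b(\omega))=1$, and all of them are at most $\eta'$ otherwise.

Let $e_0\in\mathbb R^{N+1}$ be a unit vector orthogonal to $\mathbb R^N$, and take the centers
$$c_v=v/2+\sqrt{1-\|v\|^2/4}\;e_0,\qquad c_0=\sqrt{1-\eta'}\;e_0.$$
Their squared distances to $x(\omega)$ are $2-\langle x(\omega),v\rangle$ and $2-\eta'$. The loss at $x(\omega)$ is therefore
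$$2-\eta'-\frac{\eta}{2w}f(b(\omega)).$$
Integrating against $\tau$ gives $\Delta_k\ge\eta/(8w)$. $\blacksquare$

We apply the lemma to restrictions of polynomials to lines, a structure familiar from low-degree testing (Rubinfeld and Sudan [11]).

*Parameters.* Let $D=m=\lceil16A/\theta\rceil$ and $n=6D^2$. Let $f$ be the OR of $n$ bits, so that $T=n$ and $w=1$. By Nisan and Szegedy [8], its approximate degree is at least $\sqrt{n/6}=D$. Let $p$ be the power of two in $[4D/\theta,8D/\theta)$ and put $d=p/2$. Then
$$p\le136A/\theta^2,\qquad n<p^2,\qquad D\le\theta d/2,\qquad d\ge8/\theta.$$
For small $\beta$, the assumption on $A$ forces $k$ to be large and gives $p\log p\le136\beta\theta^{-2}\log k$. We can therefore choose $\beta$, depending only on $\theta$, so that
$$p^{d+2}\le k^{\theta/4},\qquad5n^24^{6D}p^2D\log k\le k^{\theta/8},\qquad k^{\theta/8}\ge600.\tag{5}$$
Let $r\ge1$ be the largest integer with $p^{rd+2}\le k$, and set $Q=p^{rd}$. Then $nQ<k$. Maximality of $r$ and (5) give $Q\ge k^{1-\theta/4}$.

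*The points.* Let $\mathbb K$ be the field with $p$ elements. Let $\Omega$ be the set of maps $P:\mathbb K^2\to\mathbb K^r$ whose coordinates are polynomials of total degree less than $d$. Choose distinct affine lines $L_1,\dots,L_n$ in $\mathbb K^2$, and let $a_i(P)$ be the restriction of $P$ to $L_i$. This is one of the $Q$ polynomial maps $L_i\to\mathbb K^r$ of degree less than $d$.

Index an orthonormal basis of $\mathbb R^N$ by $\mathbb K^2\times\mathbb K^r$, so that $N=p^2Q^{1/d}\le p^2k^{\theta/8}$. Define
$$x(P)=\frac1p\sum_{z\in\mathbb K^2}e_{z,P(z)},\qquad u_{i,a}=\frac1{\sqrt p}\sum_{z\in L_i}e_{z,a(z)}.$$
Their inner product is $p^{-3/2}$ times the number of points of $L_i$ at which $P$ and $a$ agree. That number is $p$ if $a=a_i(P)$, and is less than $d=p/2$ otherwise. Thus (i) holds with $\eta=p^{-1/2}$.

For (ii), consider $\ell\le D$ of the lines. A scalar polynomial of degree less than $d$ vanishes on them exactly when it is divisible by the product of their equations. Restriction to these lines is therefore a linear map of rank
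$$\binom{d+1}2-\binom{d-\ell+1}2=\ell d-\binom\ell2\ge\ell d(1-\theta/4).$$
Hence the $\ell$ symbols are uniformly distributed on a set of size at least $Q^{\ell(1-\theta/4)}\ge k^{\ell(1-\theta/2)}$. Thus (ii) holds with $\kappa=k^{1-\theta/2}$.

*Conclusion.* Since $j\le k^{1-\theta}$, (5) gives
$$\zeta^2\le\big(5n^24^{6D}p^2D\log k\big)\,k^{\theta/8}\,k^{-\theta/2}\le k^{-\theta/4}\le600^{-2}.$$
Lemma 4.3 now provides $\mu,\nu$ with
$$\Delta_j\le208\,k^{-\theta D/8}\le208\,k^{-2A}\le k^{-A},\qquad\Delta_k\ge\frac1{8\sqrt p}\ge\frac{\theta}{100\sqrt A}.\qquad\blacksquare$$

### 4.3 Proof of Theorem 2.3

Sherstov [13, Theorem 1.1] proves that, for every $\delta'>0$, there are DNFs on $n$ bits whose width is bounded independently of $n$ and whose approximate degree is $\Omega(n^{1-\delta'})$. Take $1-\delta'=1/(1+2\delta)$, let $w$ be the width bound, and put $D=\lceil40wA\rceil$. We obtain a DNF of approximate degree at least $D$ on $n$ bits, where $D\le n\le C_\delta D^{1+2\delta}$. It has $T\le(2n)^w$ terms.

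Let $q=\lfloor k^{1/(4w)}\rfloor$, and let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,q\}^2$. In dimension $N=2nq$, set
$$u_{i,(\alpha,\alpha')}=\frac{e_{i,1,\alpha}+e_{i,2,\alpha'}}{\sqrt2},\qquad x=\frac1{\sqrt n}\sum_{i=1}^nu_{i,a_i}.$$
Conditions (i) and (ii) of Lemma 4.3 hold with $\eta=n^{-1/2}$, $m=n$ and $\kappa=Q=q^2$. Here $\zeta^2=80jn^3D(\log q)/q$.

The assumption $2\le k^\beta$ forces $k$ to be large when $\beta$ is small. Since $j,A\le k^\beta$, a sufficiently small $\beta=\beta(\delta)$ ensures
$$\zeta\le k^{-1/(20w)}\le1/600,\qquad TQ^w\le(2n)^w\sqrt k<k.$$
The lemma gives $\Delta_j\le208k^{-2A}\le k^{-A}$ and $\Delta_k\ge1/(8w\sqrt n)$. The latter is at least $\beta A^{-1/2-\delta}$, after decreasing $\beta$ if necessary. $\blacksquare$

### 4.4 Proof of Theorem 3.1

It suffices to prove the bound twice, once with denominator $s$ and once with denominator $\log(1/\varepsilon)$.

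For the first, we may assume $s\ge\log k$, because $\Delta_k\le4$. Fix $\mathbf c\in\mathcal F^k$ and $x\in\mathcal F$. Each $\|\bar x-\bar c_i\|^2$ is distributed as $\|x-c_i\|^2\chi_s^2/s$. Chernoff's bound and the union bound give
$$\mathbb E\max_{i\le k}\big|\|\bar x-\bar c_i\|^2-\|x-c_i\|^2\big|\le C\sqrt{\log k/s}.$$
The same bound follows for $|\mathbb EW(\bar{\mathbf c},\bar\mu)-W(\mathbf c,\mu)|$, and likewise for $\nu$. Both expected projected risks are at most $4$. By (2) and Cauchy–Schwarz,
$$\mathbb E|W(\bar{\mathbf c},\bar\mu)-W(\bar{\mathbf c},\bar\nu)|\le4\gamma_s\le4\varepsilon,$$
which proves the first bound.

For the second, note that $\gamma_1\le\gamma_s$, since a coupling in $\mathbb R^s$ couples each coordinate. So take $s=1$ and write $G=G_1$. Let $y$ be a unit vector and $H_r$ the monic Hermite polynomial of degree $r\ge1$. Writing $G(x)$ as $\langle x,y\rangle G(y)$ plus an independent variable gives $\mathbb E[H_r(G(y))G(x)^r]=r!\langle x,y\rangle^r$. Thus
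$$\int\langle x,y\rangle^r\,d\sigma=\frac1{r!}\,\mathbb E\Big[H_r(G(y))\int t^r\,d(\bar\mu-\bar\nu)(t)\Big].$$
Put $B_\mu=(\int t^{2r-2}d\bar\mu)^{1/2}$. Integrating $|a^r-b^r|\le\frac r2|a-b|(|a|^{r-1}+|b|^{r-1})$ against an optimal coupling yields
$$\Big|\int t^r\,d(\bar\mu-\bar\nu)\Big|\le\frac r2\,\gamma(\bar\mu,\bar\nu)(B_\mu+B_\nu).$$
For a standard normal $Z$ and a polynomial $P$, hypercontractivity gives $\|P(Z)\|_4\le3^{\deg P/2}\|P(Z)\|_2$ [9, Chapter 11]. Together with Jensen's inequality, this shows
$$\|H_r(Z)\|_4\le3^{r/2}\sqrt{r!},\qquad\|B_\mu\|_4\le\|Z^{r-1}\|_4\le6^{(r-1)/2}\sqrt{(r-1)!}.$$
By Hölder's inequality,
$$\Big|\int\langle x,y\rangle^r\,d\sigma\Big|\le\sqrt r\,3^{r/2}6^{(r-1)/2}\varepsilon\le6^r\varepsilon.$$
Summing the exponential series gives $M_\lambda\le e^{6\lambda}\varepsilon$. Moreover, by (2),
$$\Big|\int\|x\|^2d\sigma\Big|=\Big|\mathbb E\int t^2\,d(\bar\mu-\bar\nu)\Big|\le2\varepsilon.$$
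Lemma 4.2 with $\lambda=\frac16\log(1/\varepsilon)$ completes the proof. $\blacksquare$

### 4.5 Proof of Theorem 3.2

Take $\mu,\nu$ from Section 4.2, with $\theta=1/2$, $j=2$, and $14A$ in place of $A$. They are finitely supported on the unit sphere of $\mathbb R^N$ and satisfy $\Delta_2\le k^{-14A}$. Their risks differ by at least $1/(200\sqrt{14A})$ at some $k$-tuple $\mathbf c$ of centers in $\mathbb R^{N+1}$.

Let $Y$ be uniform on $J$ orthonormal vectors orthogonal to $\mathbb R^{N+1}$. Let $\mu_J$ be the law of $X/4+Y/2$, where $X\sim\mu$ is independent of $Y$, and define $\nu_J$ in the same way. Since $W(\mathbf c/4,\mu_J)=W(\mathbf c,\mu)/16+1/4$,
$$\Delta_k(\mu_J,\nu_J)\ge\frac1{3200\sqrt{14A}}.$$

It remains to bound $\gamma_s(\mu_J,\nu_J)$. Given the projection, the law of $\bar Y$ is the empirical measure of $J$ independent draws from $\phi=\mathcal N(0,I_s/s)$. Its expected squared Wasserstein distance to $\phi$ tends to zero as $J\to\infty$ [1, Lemma 4.2]. Let $\mu'$ be the conditional law of $\bar X/2+Z$, where $Z\sim\phi$ is independent, and define $\nu'$ similarly. By the triangle inequality,
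$$\limsup_{J\to\infty}\gamma_s^2(\mu_J,\nu_J)\le\tfrac14\,\mathbb E\gamma^2(\mu',\nu').$$

A coupling that leaves the common mass in place shows that $\gamma^2(\mu',\nu')\le2\int\|z\|^2\,d|\mu'-\nu'|$. Apply Cauchy–Schwarz in $L_2(\phi)$, using $\int\|z\|^4d\phi\le3$ and the computation in (3). This gives
$$\gamma^2(\mu',\nu')\le2\sqrt3\,\Big(\iint e^{s\langle\bar x,\bar y\rangle/4}\,d\sigma(x)\,d\sigma(y)\Big)^{1/2}.$$
For unit vectors $x,y$, a Gaussian integral gives $\mathbb Ee^{s\langle\bar x,\bar y\rangle/4}=\varphi(\langle x,y\rangle)$, where
$$\varphi(t)=\big((3-t)(5-t)/16\big)^{-s/2}.$$
This function is increasing and convex on $[-1,1]$, so
$$2|\varphi'(0)|+\int_{-1}^1|\varphi''|\le3\varphi'(1)=\tfrac98\,s\,2^{s/2}\le e^s.$$
Jensen's inequality, Lemma 4.1 and $e^s\le k^A$ now yield
$$\mathbb E\gamma^2(\mu',\nu')\le2\sqrt3\,\big(2e^s\sqrt{\Delta_2}\big)^{1/2}\le5k^{-3A}.$$
Since $\frac54k^{-3A}<k^{-2A}$, we have $\gamma_s(\mu_J,\nu_J)\le k^{-A}$ for large $J$. $\blacksquare$
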